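\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsj}{\boldsymbol{j}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsth}{\boldsymbol{\theta}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\vhk}{\mathrm{V}_{\mathrm{HK}}}
\newcommand{\bvhk}{\mathrm{BVHK}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Existence and nonexistence of transformations\\ with bounded Hardy-Krause variation}
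\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Owen determined whether several particular sampling transformations have bounded variation in the sense of Hardy and Krause. We ask whether a given distribution on $\real^d$, $d\ge2$, has any such transformation, from a cube of any finite dimension. We construct a compactly supported, infinitely differentiable, log-concave density that has none. The uniform distributions on convex bodies in $\real^d$ all have one if and only if $d\le3$. A density on $[0,1]^d$ that is bounded away from zero has one if its own Hardy-Krause variation is finite, although sequential inversion can fail for $d\ge3$. For such densities finite $q$-variation is enough when $q<d/(d-1)$ and not when $q>d/(d-1)$. A mixed H\"older exponent above $1-1/d$ gives the smoothness needed by scrambled nets, and one below $1-1/d$ need not. The critical exponents themselves are left open.
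\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) points are built for the unit cube, while many integrals are taken with respect to some other distribution $P$ on $\real^d$. The customary remedy is a transformation $\tau:[0,1]^m\to\real^d$ with law $P$, meaning that $\tau(\bsu)\sim P$ for uniformly distributed $\bsu$. The Koksma-Hlawka inequality then gives
\begin{equation}\label{eq:kh}
\biggl|\frac1n\sum_{i=1}^nf(\tau(\bsu_i))-\int f\rd P\biggr|\le \vhk(f\circ\tau)\,D_n^*(\bsu_1,\dots,\bsu_n).
\end{equation}
If $f\circ\tau$ has bounded variation in the sense of Hardy and Krause (BVHK), then low discrepancy points have error at most $n^{-1+o(1)}$. If its mixed partial derivatives are in $L^2$, then scrambled nets have root mean squared error at most $n^{-3/2+o(1)}$.

For \eqref{eq:kh} to be informative even for linear $f$, each component $\tau_j$ must be in BVHK. We call $P$ \emph{attainable} if, for some finite $m$, it is the law of a transformation with this property. The transformation need not be continuous or one to one. \cite{bo} show that the simplex, ball and sphere are attainable through the maps of \cite{fw}, and that two other familiar maps have infinite variation. They also give sufficient conditions for sequential inversion \citep{ros,hm} in the plane. When a map fails their test one can look for a better map. Here we study how far that search can succeed.

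Section~\ref{sec:var} collects the facts about variation that we need. Section~\ref{sec:nec} proves a counting bound that constrains all BVHK transformations at once. Section~\ref{sec:counter} uses it to construct three distributions that are not attainable. The first has a compactly supported $C^\infty$ log-concave density, in any dimension $d\ge2$. The second is uniform on a convex body of dimension $d\ge4$. The third has a density between $1/2$ and $3/2$ with any prescribed mixed H\"older exponent below $1-1/d$. That section also shows that sequential inversion can fail for a very simple density when $d\ge3$. The remaining sections give matching constructions. Section~\ref{sec:convex} handles every convex body with $d\le3$. Section~\ref{sec:nonunif} treats densities on the cube that are bounded away from zero. Those of finite $q$-variation for some $q<d/(d-1)$ are attainable with $m=d$, and this includes all BVHK densities. Those with a mixed H\"older exponent above $1-1/d$ have a transformation with $m=d+1$ that is smooth enough for scrambled nets. Our negative results are about finiteness of the variation in \eqref{eq:kh}. They do not say that a particular point set must converge slowly.

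The work since \cite{bo} that we know of studies specified transformations or families of them. \cite{chl} consider copula samplers, \cite{bfl} map the cube to symmetric spaces, \cite{ks} transport QMC points to mixtures, and \cite{liu} trains transport maps for randomized QMC. Sequential inversion inherits the isotropic smoothness of a positive density on the cube \citep{wm,zm}, so positive $C^d$ densities are attainable. Section~\ref{sec:nonunif} needs less than one derivative in each variable. The nearest impossibility results that we know of concern a different class of maps: \cite{bk} and \cite{mcm} found densities that are not Jacobians of bi-Lipschitz homeomorphisms. Our method is unrelated to theirs. It combines the discrepancy bound of \cite{ad14} with the sign counting of \cite{war}, which is a standard tool for bounding Vapnik-Chervonenkis dimensions \citep{gj}.

\section{Variation and composition}\label{sec:var}

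For $v\subseteq1{:}d=\{1,\dots,d\}$, the complement is $-v$, and $\partial^v$ differentiates once in each variable of $v$. The Euclidean norm is $|\bsx|$. Densities are Borel functions, and the constant $C$ may change from line to line. Intervals in a partition of $[0,1]$ have the form $[a,b)$, except that the last one is closed.

For nonempty $v$ and a box $R=\prod_{i\in v}[a_i,b_i]$, let $\Delta_v(g;R,\bsx)$ be the alternating sum of $g$ over the corners of $R$, with the other variables held at $\bsx_{-v}$. For $q\ge1$, the $q$-variation of a function $g$ on $[0,1]^d$ is
\[
\mathrm V_q(g)=\sum_{v\ne\varnothing}\sup\Bigl(\sum_R|\Delta_v(g;R,\bsone)|^q\Bigr)^{1/q},
\]
where each supremum is over finite families of boxes in $[0,1]^v$ with disjoint interiors. See \cite{fv} for this kind of variation. It is nonincreasing in $q$, and $\mathrm V_1=\vhk$. If each box of such a family is given its own point $\bsx^R$, then we still have
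\begin{equation}\label{eq:slide}
\Bigl(\sum_R|\Delta_v(g;R,\bsx^R)|^q\Bigr)^{1/q}\le \mathrm V_q(g).
\end{equation}
This follows from Minkowski's inequality and the identity
\[
\Delta_v(g;R,\bsx)=\sum_{w\subseteq-v}(-1)^{|w|}\Delta_{v\cup w}\Bigl(g;R\times\prod_{i\in w}[x_i,1],\bsone\Bigr).
\]
We say that $g$ has \emph{mixed H\"older exponent} $\alpha\in(0,1]$ if
\begin{equation}\label{eq:holder}
|\Delta_v(g;R,\bsx)|\le C\,\vol(R)^\alpha\quad\text{for all $v\ne\varnothing$, $R$ and $\bsx$.}
\end{equation}
Such a function is continuous and has $\mathrm V_{1/\alpha}(g)<\infty$.

For smooth $g$ we have the standard bound \citep{owen}
\begin{equation}\label{eq:hk}
\vhk(g)\le\sum_{v\ne\varnothing}\int_{[0,1]^v}|\partial^vg(\bsu_v,\bsone_{-v})|\rd\bsu_v.
\end{equation}
It is also standard that a function whose weak derivatives $\partial^vg$ are all in $L^2$ agrees almost everywhere with a BVHK function. A distribution that is not attainable therefore has no transformation meeting the scrambled net condition either. Directly from its definition, $\vhk$ is lower semicontinuous under pointwise limits.

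Let $\cm_m$ be the Banach space of functions $g(\bsu)=\nu([\bszero,\bsu])$, where $\nu$ is a finite signed measure on $[0,1]^m$, with norm $\|g\|=|\nu|([0,1]^m)$. This norm dominates $\sup|g|$, and it is multiplicative for products of functions of separate variables. By \citet[Theorems 2 and 3, Lemma 2]{ad15}, $\cm_m$ consists of the right continuous BVHK functions, and every BVHK function is a difference of completely monotone functions. A completely monotone function equals its right continuous version almost everywhere. So $P$ is attainable exactly when it is the law of a map with components in some $\cm_m$.

The next two lemmas are routine, and we prove them for completeness.

\begin{lemma}\label{lem:mix}
The laws of maps with components in $\cm_m$ are closed under finite mixtures.
\end{lemma}
\begin{proof}
Partition the range of $u_1$ into intervals whose lengths are the positive mixture weights. On the interval with endpoints $a<b$, apply the corresponding map to $((u_1-a)/(b-a),u_2,\dots,u_m)$. Each component of this piece, extended by zero, is in $\cm_m$. If $b=1$, its measure is the rescaled original one. If $b<1$, we restrict that measure to $u_1<b$ and subtract the projection of the restriction onto $u_1=b$.
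\end{proof}

\begin{lemma}\label{lem:comp}
If $\tau_1,\dots,\tau_d\in\cm_m$ and $f\in C^m(\real^d)$, then $f\circ\tau\in\bvhk$.
\end{lemma}
\begin{proof}
Let $\nu_j$ be the measure of $\tau_j$ and let $K_\delta$ be a smooth distribution function rising from $0$ to $1$ on $[-\delta,0]$. The functions $\tau^\delta_j(\bsu)=\int\prod_iK_\delta(u_i-a_i)\,\nu_j(\mathrm d\bsa)$ are bounded by $\|\tau_j\|$ and converge pointwise to $\tau_j$ as $\delta\to0$. Also
\[
|\partial^\ell\tau_j^\delta(\bsu)|\le\int\prod_{i\in\ell}K_\delta'(u_i-a_i)\,|\nu_j|(\mathrm d\bsa).
\]
The right side depends only on $\bsu_\ell$ and has integral at most $\|\tau_j\|$. By the Faa di Bruno formula \citep[Section 3.2]{bo}, $\partial^v(f\circ\tau^\delta)$ is a finite sum of products $\prod_r\partial^{\ell_r}\tau^\delta_{k_r}$ with uniformly bounded coefficients, where the sets $\ell_r$ partition $v$. Our bound on each product factors over these sets. Thus \eqref{eq:hk} bounds $\vhk(f\circ\tau^\delta)$ uniformly in $\delta$, and we let $\delta\to0$.
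\end{proof}

Attainability of $P$ is therefore equivalent to having one transformation for which \eqref{eq:kh} is finite for every smooth $f$.

\section{A necessary condition}\label{sec:nec}

Fix $d$. Let $\cl_m$ be the set of measures $ZP$, where $Z>0$ and $P$ is the law of a map with $\tau_j\in\cm_m$ and $\|\tau_j\|\le m$ for all $j$. An unused input does not change the norm, so these sets increase with $m$. Their union contains every positive multiple of every attainable distribution.

A \emph{test with margin} $\eps$ is a triple $(A,B,w)$, where $w>0$, the sets $A,B\subset\real^d$ are Borel, and $B$ contains all points at distance at most $2\eps$ from $A$. Given tests $(A_k,B_k,w_k)$ for $k=1,\dots,M$, we say that a measure $\nu$ \emph{fits} the pattern $\sigma\in\{0,1\}^M$ if
\[
\nu(A_k)>w_k\ \text{ whenever }\sigma_k=0,\qquad
\nu(B_k)<w_k\ \text{ whenever }\sigma_k=1.
\]

We use two published results. First, for any Borel probability measure $\mu$ on $[0,1]^m$ and any $N\ge2$, \citet[Theorem 1]{ad14} provide points $\bsa_1,\dots,\bsa_N\in[0,1]^m$ with
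\begin{equation}\label{eq:ad}
\sup_{\bsu}\Bigl|\frac1N\#\{i:\bsa_i\le\bsu\}-\mu([\bszero,\bsu])\Bigr|\le c_m\frac{(\log N)^{(3m+1)/2}}N,
\end{equation}
where $c_m$ does not depend on $\mu$. Second, \citet[Theorem 3]{war} shows that $M\ge r$ real polynomials of degree at most $D$ in $r$ variables take at most $(4eDM/r)^r$ sign patterns in $\{-1,1\}^M$. For $M<r$ there are at most $2^r$ patterns, so $(4eDM)^r$ is a bound in all cases.

\begin{theorem}\label{thm:count}
There is a constant $C=C(d,m)$ such that, for any $M\ge1$ tests with margin $\eps\in(0,1/2]$, the number of patterns fitted by members of $\cl_m$ is at most
\[
\exp\bigl(C\eps^{-1}\log(M/\eps)^{(3m+3)/2}\bigr).
\]
In particular, let $c>0$ and $\gamma>1$. If $\eps$ is small enough, depending on $d$, $m$, $c$ and $\gamma$, then any $M\ge c\eps^{-\gamma}$ tests with margin $\eps$ have a pattern that no member of $\cl_m$ fits.
\end{theorem}
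\begin{proof}
Let $\nu=ZP\in\cl_m$ come from $\tau$, and let $\nu_j^+-\nu_j^-$ be the Jordan decomposition of the measure of $\tau_j$. Adding atoms at $\bsone$ does not affect $P$, so we may suppose that every $\nu_j^\pm$ has mass $m$. Apply \eqref{eq:ad} to each $\nu_j^\pm/m$ to get points $\bsa^\pm_{j,i}$, and put
\[
\tilde\tau_j(\bsu)=\frac mN\Bigl(\#\{i:\bsa^+_{j,i}\le\bsu\}-\#\{i:\bsa^-_{j,i}\le\bsu\}\Bigr).
\]
We get $|\tau-\tilde\tau|\le\eps$ with some $N\le C\eps^{-1}\log(1/\eps)^{(3m+1)/2}$ that does not depend on $\tau$. If $S_k$ is the set of points at distance at most $\eps$ from $A_k$, then
\begin{equation}\label{eq:sandwich}
\nu(A_k)\le Z\Pr(\tilde\tau(\bsu)\in S_k)\le\nu(B_k).
\end{equation}

There are $J=2dN$ labeled points in all. For each $l\in1{:}m$, sort them by their $l$'th coordinate, breaking ties arbitrarily. This gives a permutation $\pi_l$, and it cuts $[0,1]$ into gaps of lengths $t_{l,0},\dots,t_{l,J}\ge0$. Suppose that $u_l$ is interior to gap $i_l$ for every $l$. Then one of our points is below $\bsu$ exactly when its rank in coordinate $l$ is at most $i_l$ for every $l$. Hence $\tilde\tau(\bsu)$ is a value $\bsy_\pi(i_1,\dots,i_m)$ determined by the indices and by $\pi=(\pi_1,\dots,\pi_m)$. It follows that
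\begin{equation}\label{eq:poly}
Z\Pr(\tilde\tau(\bsu)\in S_k)-w_k=Z\sum_{(i_1,\dots,i_m):\,\bsy_\pi(i_1,\dots,i_m)\in S_k}\ \prod_{l=1}^mt_{l,i_l}-w_k.
\end{equation}
For fixed $\pi$ these are $M$ fixed polynomials of degree at most $m+1$ in the $r=m(J+1)+1$ variables $Z$ and $t_{l,i}$. If $\nu$ fits $\sigma$, then by \eqref{eq:sandwich} the polynomial \eqref{eq:poly} is positive when $\sigma_k=0$ and negative when $\sigma_k=1$. So at most $(J!)^m(4e(m+1)M)^r\le\exp(CN\log(NM))$ patterns are fitted, which is the stated bound.

If $M\ge c\eps^{-\gamma}$, then the logarithm of that bound is $O(M^{1/\gamma}(\log M)^{(3m+3)/2})$. This is below $M\log2$ when $\eps$ is small.
\end{proof}

The bound does not involve the thresholds $w_k$. It is just as restrictive where $P$ has very little mass, and our first example relies on that.

\section{Counter-examples}\label{sec:counter}

The first three examples are built in stages. Stage $m$ makes the distribution fit a pattern that no member of $\cl_m$ fits, and the later stages leave that pattern intact.

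\subsection{A smooth log-concave density}

Every compactly supported distribution on the line is attainable through its quantile function. In the plane, even smoothness and log-concavity are not enough.

\begin{theorem}\label{thm:logconcave}
For every $d\ge2$ there is a log-concave probability density $p\in C^\infty(\real^d)$ that is not attainable. It is positive and real analytic in the open unit ball and zero elsewhere.
\end{theorem}
\begin{proof}
On the open unit ball we take $p$ proportional to $e^{-\phi}$, where
\begin{equation}\label{eq:phi}
\phi(\bsx)=\phi_0(\bsx)+\sum_{m=1}^\infty\sum_{k=1}^{M_m}\sigma_{m,k}\exp\bigl(\lambda_{m,k}\ell_{m,k}(\bsx)\bigr),\qquad
\phi_0(\bsx)=\exp\Bigl(\frac1{1-|\bsx|^2}\Bigr).
\end{equation}
Here $\sigma_{m,k}\in\{0,1\}$ and the $\ell_{m,k}$ are affine, so all terms are convex and nonnegative.

We describe stage $m$, dropping the index $m$ where we can. It uses a small number $\delta=\delta_m\le\delta_{m-1}/2$, where $\delta_0=1/4$, and the margin $\eps=\delta^3$. Take the radii $1-2\delta+10\eps i$ for integers $1\le i\le\delta/(10\eps)-1$. In a fixed plane through the origin, take a largest set of unit vectors whose pairwise inner products are at most $1-20\eps$. List all pairs $(r_k,\bsth_k)$ of a radius and a unit vector in order of nondecreasing radius. Their number $M$ has exact order $\eps^{-2/3}\eps^{-1/2}=\eps^{-7/6}$. Let $A_k$ and $B_k$ be the closed balls about $r_k\bsth_k$ of radius $\eps$ and $3\eps$, and put
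\begin{align*}
\ell_k(\bsx)&=\langle\bsx,\bsth_k\rangle-r_k+5\eps,&\lambda_k&=\eps^{-k-1},\\
E_k&=\exp(\eps^{-k}),&w_k&=\vol(A_k)\exp(-(M+4)E_k).
\end{align*}
We choose $\delta$ so small that
\begin{itemize}
\item[(i)] the tests $(A_k,B_k,w_k)$ have a pattern fitted by no member of $\cl_m$,
\item[(ii)] the terms from earlier stages sum to at most $e^{1/\eps}$ on the unit ball, and
\item[(iii)] $e^{1/\eps}>M+4+2d$ and $\lambda_M\le\exp(\eps^{-3})$.
\end{itemize}
Theorem~\ref{thm:count} gives (i), because $7/6>1$. We use that pattern for $\sigma_{m,1},\dots,\sigma_{m,M}$.

Next we check that $e^{-\phi}\rd\bsx$ fits this pattern. The ball $B_k$ lies in $\{|\bsx|\le1-\delta\}$, and $\ell_k\ge2\eps$ on it. For $k'>k$ we have either $r_{k'}\ge r_k+10\eps$, or $r_{k'}=r_k\ge1/2$ and $\langle\bsth_k,\bsth_{k'}\rangle\le1-20\eps$. In both cases $\ell_{k'}\le-2\eps$ on $B_k$. For a later stage $m'$, we have $\ell_{m',k'}\le-5\eps_{m'}$ on $\{|\bsx|\le1-2\delta_{m'}\}$, which contains $B_k$. So on $B_k$ all of the terms after $(m,k)$ sum to at most
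\[
\sum_{m'\ge1}\sum_{k'\ge1}\exp(-2\eps_{m'}^{-k'})\le\sum_{m'\ge1}\sum_{k'\ge1}\eps_{m'}^{k'}\le1.
\]
Each term of stage $m$ with $k'<k$ is at most $E_k$, because $\ell_{k'}\le1$ on the unit ball. On $B_k$ we also have $\phi_0\le e^{1/\delta}\le E_k$, and the earlier stages add at most $E_k$ by (ii).

If $\sigma_k=0$, it follows that $\phi\le(M+3)E_k$ on $A_k$, so $\int_{A_k}e^{-\phi}>w_k$. If $\sigma_k=1$, then $\phi\ge\exp(2\eps\lambda_k)=E_k^2$ on $B_k$, and (iii) gives
\[
\int_{B_k}e^{-\phi}\le3^d\,\vol(A_k)\exp(-E_k^2)<w_k.
\]
Hence $e^{-\phi}\rd\bsx$ belongs to no $\cl_m$.

It remains to prove convergence and smoothness. Let $|\bsx|\le1-\rho$ with $\rho\in(0,1]$. In a stage with $\delta<\rho/3$ we have $\ell_k(\bsx)\le2\delta-\rho\le-\delta$ and $\lambda_k\ge\delta^{-6}$. A derivative of order $j\ge0$ of the $k$'th term is then at most $\lambda_k^j\exp(-\lambda_k^{5/6})\le C_j/\lambda_k$ in absolute value, and $\sum_{m,k}1/\lambda_{m,k}<\infty$. The same bound holds for complex $\bsx$ whose real part has norm at most $1-\rho$. Only finitely many stages have $\delta\ge\rho/3$, so $\phi$ is finite and real analytic in the open ball.

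Now let $|\bsx|=1-\rho$. In the stages with $\delta\ge\rho/3$, condition (iii) gives $\lambda_k\le\Lambda=\exp((3/\rho)^9)$. Derivatives of $\phi_0$ of order $j$ are at most $C_j\rho^{-2j}\phi_0$. Since $\phi\ge1$, every derivative of $\phi$ of order $j$ is at most $C_j\Lambda^j\phi$. Every derivative of $e^{-\phi}$ of order $j$ is therefore bounded by
\[
C_j\Lambda^j\phi^je^{-\phi}\le C_j'\Lambda^je^{-\phi_0/2}\le C_j'\exp\Bigl(j(3/\rho)^9-\tfrac12e^{1/(2\rho)}\Bigr).
\]
This tends to $0$ with $\rho$, so the extension of $e^{-\phi}$ by zero is in $C^\infty(\real^d)$.
\end{proof}

Importance sampling has no trouble with this density. With a uniform proposal on $[-1,1]^d$, the weighted integrand is smooth whenever $f$ is. Thus the weights in Corollary 1 of \cite{bo} cannot in general be absorbed into a BVHK transformation, however many inputs it has. Those authors expected sequential inversion to do better for densities bounded away from zero. Theorem~\ref{thm:logconcave} shows that small values of the density can defeat every transformation.

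\subsection{Convex bodies}

A convex body is a compact convex set with nonempty interior. Cutting caps from a ball is the classical way to produce many different convex bodies \citep{bron}.

\begin{theorem}\label{thm:convexneg}
For every $d\ge4$ there is a convex body $\cx\subset\real^d$ such that no distribution with support equal to $\cx$ is attainable.
\end{theorem}
\begin{proof}
Fix pairwise disjoint closed caps $\Gamma_1,\Gamma_2,\dots$ of the closed unit ball, each with nonempty interior. For a unit vector $\bsth$, the cap $\{|\bsx|\le1,\ \langle\bsx,\bsth\rangle>1-5\eps\}$ has diameter $O(\eps^{1/2})$. So for small $\eps$, the set $\Gamma_m$ contains $M\ge c\eps^{-(d-1)/2}$ disjoint caps of this form, where $c>0$ depends on $m$. Call their directions $\bsth_1,\dots,\bsth_M$. Let $A_k$ and $B_k$ be the closed balls about $(1-\eps)\bsth_k$ of radius $\eps$ and $3\eps$, and let $w_k=1$. Because $(d-1)/2>1$, Theorem~\ref{thm:count} gives an $\eps<1/10$ and a pattern $\sigma$ that no member of $\cl_m$ fits. At stage $m$ we remove the caps with $\sigma_k=1$.

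What remains after all stages is an intersection $\cx$ of the ball with closed half-spaces, and it contains the ball of radius $1/2$. Let $P$ have support $\cx$. At any stage, $\sigma_k=0$ gives $A_k\subset\cx$ and so $P(A_k)>0$, while $\sigma_k=1$ gives $B_k\cap\cx=\varnothing$. A large multiple of $P$ therefore fits $\sigma$. Hence $P\notin\cl_m$ for every $m$.
\end{proof}

\subsection{Densities bounded away from zero}

\begin{theorem}\label{thm:holderneg}
Let $d\ge2$ and $0<\alpha<1-1/d$. There is a probability density $p$ on $[0,1]^d$, with $1/2\le p\le3/2$ and mixed H\"older exponent $\alpha$, that is not attainable. In particular, for every $q>d/(d-1)$ there is such a density with $\mathrm V_q(p)<\infty$.
\end{theorem}
\begin{proof}
Choose a smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on $[1/4,1/2]$. Let $h$ be a negative power of $2$ and let $\bsk$ range over $\{0,\dots,1/h-1\}^d$. For a pattern $\sigma$ put
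\[
g(\bsx)=h^{d\alpha}\sum_{\bsk}(-1)^{\sigma_{\bsk}}\prod_{i=1}^d\psi(x_i/h-k_i).
\]
Then $|\partial^wg|\le Ch^{d\alpha-|w|}$ for all $w\subseteq1{:}d$. For a box $R$ with sides $s_i$, we integrate the derivative in those variables with $s_i<h$ and get
\[
|\Delta_v(g;R,\bsx)|\le Ch^{d\alpha}\prod_{i\in v}\min(1,s_i/h)\le C\,\vol(R)^\alpha,
\]
where $C$ is independent of $h$ and $\sigma$. We take $p=1+\sum_{m\ge1}2^{-m-1}g_m$, where $g_m$ is a function of this form with $h_m\le h_{m-1}/4$. Any such $p$ is a density with the stated bounds and exponent.

At stage $m$, let $p_{m-1}$ be the partial sum already chosen. Take $A_{\bsk}=h(\bsk+[1/4,1/2]^d)$, let $B_{\bsk}$ be its closed $2\eps$-neighborhood, and put $w_{\bsk}=\int_{A_{\bsk}}p_{m-1}$. All later terms integrate to zero over $A_{\bsk}$, so
\[
\int_{A_{\bsk}}p=w_{\bsk}+(-1)^{\sigma_{\bsk}}2^{-m-1}h^{d\alpha}(h/4)^d.
\]
For $\eps\le h$, the set $B_{\bsk}\setminus A_{\bsk}$ has mass at most $C\eps h^{d-1}$. So $p\rd\bsx$ fits $\sigma$ if $\eps=ch^{1+d\alpha}$, for a small $c>0$ depending on $m$ and $d$. The number of tests is $h^{-d}=(\eps/c)^{-\gamma}$ with $\gamma=d/(1+d\alpha)>1$. By Theorem~\ref{thm:count} we can choose $h$ and $\sigma$ so that $p\rd\bsx\notin\cl_m$.
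\end{proof}

Taking $d\alpha>d-2$ makes this density $d-2$ times continuously differentiable.

\subsection{Sequential inversion}

Lemma 3 of \cite{bo} uses only first derivatives of a planar density. The next example shows that for $d\ge3$, continuity of all the derivatives $\partial^vp$ is not enough for sequential inversion. That is why Section~\ref{sec:nonunif} needs other maps.

\begin{theorem}\label{thm:rosen}
For $d\ge3$ there is a density $p\ge1/2$ on $[0,1]^d$, with $\partial^vp$ continuous for all $v\subseteq1{:}d$, whose sequential inversion map is not in BVHK for any ordering of the variables.
\end{theorem}
\begin{proof}
Choose $a\in C^1[0,1]$ with $\int_0^1a=0$ and $|a|\le1/(20d)$, such that $a>0$ on $[0,1/3)$, $a=0$ on $[1/3,2/3]$, and $a'$ has infinite variation on every subinterval of $(0,1/3)$. On the first third we can use a multiple of $(1/3-t)^2(1+\int_0^tW)$, with $W$ positive, continuous and nowhere differentiable. Let $p(\bsx)=1+\sum_{i=1}^da(x_i)$. By symmetry it is enough to treat the natural ordering.

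Write $A(t)=\int_0^ta$ and $p_k=1+\sum_{i\le k}a(\tau_i)$. The map is defined by
\[
\tau_k+A(\tau_k)/p_{k-1}=u_k,\qquad k=1,\dots,d.
\]
It is $C^1$, and $|\tau_k-u_k|<1/50$. Let $G(u_1,u_2)$ be the value of $\tau_3$ at $u_3=1/2$. With $A_0=A(1/3)>0$,
\[
G=\frac12-\frac{A_0}{p_2}\quad\text{and}\quad\frac{\partial G}{\partial u_2}=A_0\frac{p_1}{p_2^3}\,a'(\tau_2).
\]
By \eqref{eq:slide}, any $0=s_0<\dots<s_K=1$ satisfy
\[
\int_0^1\sum_{k=1}^K\Bigl|\frac{\partial G}{\partial u_2}(s_k,u_2)-\frac{\partial G}{\partial u_2}(s_{k-1},u_2)\Bigr|\rd u_2\le\vhk(\tau_3).
\]
Suppose that the right side is finite. Monotone convergence along dyadic partitions shows that, for almost every $u_2$, the continuous function $\partial G/\partial u_2$ has bounded variation in $u_1$. So does $a'(\tau_2)$, because $p_2^3/p_1$ is $C^1$. Fix such a $u_2\in[0.1,0.3]$. Then $\tau_2\in(0,1/3)$ and $A(\tau_2)>0$. Since $p_1$ is not constant in $u_1$, neither is $\tau_2$. By the intermediate value theorem, $a'$ has bounded variation on a subinterval of $(0,1/3)$, which is a contradiction.
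\end{proof}

\section{Mappings to convex bodies}\label{sec:convex}

The dimension in Theorem~\ref{thm:convexneg} is the smallest possible. For $d=3$ the boundary has two parameters, so we need two derivatives, and convexity supplies them.

\begin{theorem}\label{thm:convexpos}
If $d\le3$, then the uniform distribution on any convex body $\cx\subset\real^d$ is the law of a map $\tau:[0,1]^d\to\cx$ with components in $\cm_d$.
\end{theorem}
\begin{proof}
Let $d=3$ and put the origin in the interior of $\cx$. The cones over the faces of $[-1,1]^3$ split $\cx$ into six parts. By Lemma~\ref{lem:mix} it is enough to treat the part where $x_3\ge\max(|x_1|,|x_2|)$. The function $G(s,t)=\inf\{\lambda>0:(s,t,1)\in\lambda\cx\}$ is convex, Lipschitz and bounded away from zero on $\real^2$. Our part of $\cx$ consists of the points
\[
\bsx=\rho\,\frac{(s,t,1)}{G(s,t)},\qquad 0\le\rho\le1,\quad(s,t)\in S=[-1,1]^2,
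\]
with volume element $\rho^2G^{-3}\rd\rho\rd s\rd t$. We take $\rho=u_3^{1/3}$ and obtain $(s,t)$ from $(u_1,u_2)$ by sequential inversion of the density proportional to $G^{-3}$ on $S$. This map is continuous, and $u_3^{1/3}\in\cm_1$. So it suffices to show that $k(s,t)$ is a BVHK function of $(u_1,u_2)$ for each $k\in\{s/G,\,t/G,\,1/G\}$.

Suppose first that $G$ is smooth. The constants below depend only on its Lipschitz constant and its upper and lower bounds on $S$. Let $F(s,t)$ be the conditional distribution function of $t$ given $s$, and let $T(s,\cdot)$ be its inverse. With subscripts denoting derivatives, $T_s=U(s,T)$ for $U=-F_s/F_t$. The functions $F_s$, $F_{st}$, $F_{tt}$ and $1/F_t$ involve at most first derivatives of $G$, so $|U|+|U_t|\le C$. The monotone substitution $s=s(u_1)$ does not change the variation. After the change of variable $t=T(s,u_2)$, the two dimensional term in \eqref{eq:hk} is
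\[
\int_S|k_{st}+Uk_{tt}+U_tk_t|\rd s\rd t\le C+C\int_S(|G_{st}|+|G_{tt}|)\rd s\rd t.
\]
Convexity gives $G_{ss},G_{tt}\ge0$ and $|G_{st}|\le(G_{ss}+G_{tt})/2$. The integrals of $G_{ss}$ and $G_{tt}$ over $S$ are each at most four times the Lipschitz constant. On the edges $u_1=1$ and $u_2=1$ we have a Lipschitz function of one monotone variable. So the Hardy-Krause variation is at most $C$.

For general $G$, we mollify. This preserves convexity and keeps the constants uniform. The mollified functions converge uniformly on $S$, their inversion maps converge pointwise, and lower semicontinuity completes the case $d=3$.

For $d=2$ the same construction has four parts and gives $\tau=u_2^{1/2}(s,1)/G(s)$, with $s$ monotone in $u_1$. Its components are products of continuous univariate functions of bounded variation. For $d=1$ an affine map serves.
\end{proof}

\section{Nonuniform transformations}\label{sec:nonunif}

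We now show that the exponent in Theorem~\ref{thm:holderneg} is sharp, for both smoothness conditions in \cite{bo}. Both constructions split the density into pieces that oscillate on boxes of different shapes. Each piece is produced by moving mass along the side of its boxes that is most finely divided. Among $d$ sides, that one accounts for at least a fraction $1/d$ of the subdivisions, and this is the source of the gain of $1/d$.

\subsection{Bounded variation}

\begin{theorem}\label{thm:pos}
Let $d\ge2$ and $1\le q<d/(d-1)$. Let $p$ be a probability density on $[0,1]^d$ with $p\ge c>0$ and $\mathrm V_q(p)<\infty$. Then $p$ is the density of the law of a map $\tau:[0,1]^d\to[0,1]^d$ with components in $\cm_d$, and $f\circ\tau\in\bvhk$ for all $f\in C^d(\real^d)$.
\end{theorem}
\begin{proof}
The last claim follows from Lemma~\ref{lem:comp}. Constants below may depend on $p$, $c$, $q$ and $d$. Define $\eta>0$ by $d(1-1/q)=1-2\eta$.

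\emph{Step 1: partitions adapted to $p$.} Let $\omega(s,t)$ be the supremum of $|p(\bsx)-p(\bsy)|$ over pairs of points that agree except in one coordinate, where they equal $s$ and $t$. Put
\[
H(t)=t+\sup\sum_k\omega(t_{k-1},t_k)^q,
\]
with the supremum over $0=t_0\le\dots\le t_K=t$. By \eqref{eq:slide}, $H(1)\le1+d\,\mathrm V_q(p)^q$. For $s<t$ we have $H(t)-H(s)\ge t-s+\omega(s,t)^q$.

Let $\ci_n$ be the partition of $[0,1]$ by the points $\inf\{t:H(t)\ge k2^{-n}H(1)\}$ for $0\le k\le2^n$, ignoring repetitions. Then $\ci_0=\{[0,1]\}$, and each interval of $\ci_n$ is a union of at most two intervals of $\ci_{n+1}$. If $s<t$ are interior to $I\in\ci_n$, then $H(t)-H(s)\le2^{-n}H(1)$. Therefore
\begin{equation}\label{eq:osc}
|I|\le C2^{-n}\quad\text{and}\quad\omega(s,t)\le C2^{-n/q}.
\end{equation}

\emph{Step 2: the Haar expansion.} Let $E_n$ average a function of one variable over the intervals of $\ci_n$. Put $D_0=E_0$ and $D_n=E_n-E_{n-1}$. For a vector $\bsj$ of nonnegative integers, the function $p_{\bsj}=(D_{j_1}\otimes\dots\otimes D_{j_d})p$ is constant on the cells of the grid $\cg_{\bsj}=\ci_{j_1}\times\dots\times\ci_{j_d}$. The sum of $p_{\bsj}$ over $\max\bsj\le n$ is $\bar p_n=E_n^{\otimes d}p\ge c$. By \eqref{eq:osc}, $\bar p_n\to p$ almost everywhere.

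Let $n=\max\bsj\ge1$ and $v=\{i:j_i>0\}$. Each cell of $\cg_{\bsj}$ has a parent box $R\in\prod_{i\in v}\ci_{j_i-1}$, and at most $2^d$ cells share a parent. The value of $p_{\bsj}$ on the cell is an average of quantities $\pm\Delta_v(p;R',\bsx)$ with $R'$ interior to $R$. Each of these is a sum of at most $2^{d-1}$ differences in a variable $i$ with $j_i=n$. Thus \eqref{eq:osc} gives the first bound in
\begin{equation}\label{eq:haar}
\sup|p_{\bsj}|\le C2^{-n/q},\qquad\sum_{Q\in\cg_{\bsj}}|p_{\bsj}(Q)|\le C2^{(1-2\eta)n}.
\end{equation}
For the second, \eqref{eq:slide} gives $\sum_Q|p_{\bsj}(Q)|^q\le2^d\,\mathrm V_q(p)^q$, and we apply H\"older's inequality to at most $2^{dn}$ cells.

\emph{Step 3: finitely many nested families.} The grids $\cg_{\bsj}$ are not nested, so we group those of nearly the same shape. Fix an integer $L\ge d/\eta$. For $n=\max\bsj\ge1$, the \emph{type} of $\bsj$ is the pair $(i,\bsa)$, where $i$ is the first index with $j_i=n$, and $a_l=\lceil Lj_l/n\rceil$ for $l\in1{:}d$. The number $K$ of types is at most $d(L+1)^d$.

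Fix a type and put $k_l(n)=\lfloor na_l/L\rfloor$. The grids $\cg_{\bsk(n)}$ are nested, and $k_i(n)=n$. If $\bsj$ has this type and $\max\bsj=n$, then $j_l\le k_l(n)\le j_l+n/L$. So each cell of $\cg_{\bsj}$ is a union of at most $2^{\eta n}$ cells of $\cg_{\bsk(n)}$. Let $g_n$ be $K/c$ times the sum of these $p_{\bsj}$, of which there are at most $(n+1)^d$. Then $g_n$ is constant on the cells of $\cg_{\bsk(n)}$, and by \eqref{eq:haar},
\begin{equation}\label{eq:gn}
\sup|g_n|\le Cn^d2^{-n/q},\qquad\sum_{Q\in\cg_{\bsk(n)}}|g_n(Q)|\le Cn^d2^{(1-\eta)n}.
\end{equation}
Moreover $\int_Ig_n\rd x_i=0$ for every $I\in\ci_{n-1}$ and all values of the other variables.

Choose $N$ so that $\sum_{n>N}\sup|g_n|\le1/2$ for every type. Each type then gives a probability density $h=1+\sum_{n>N}g_n$, and almost everywhere
\[
p=(\bar p_N-c)+\frac cK\sum_{\text{types}}h.
\]
The first term is a nonnegative combination of finitely many uniform densities on boxes, and those come from affine maps. By Lemma~\ref{lem:mix}, it remains to sample one density $h$.

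\emph{Step 4: inversion in one variable.} Relabel the variables so that $i=1$, and write $\bsx=(t,\bsy)$. For $n\ge N$ let $h_n=1+g_{N+1}+\dots+g_n$ and $F_n(t,\bsy)=\int_0^th_n(s,\bsy)\rd s$. Then $F_n(\cdot,\bsy)$ is a bijection of $[0,1]$ with slope between $1/2$ and $3/2$. Call its inverse $T_n(\cdot,\bsy)$. These inverses converge uniformly to the corresponding inverse $T$ for $h$. Under $h$ the vector $\bsy$ is uniformly distributed, so the map $(u_1,\bsy)\mapsto(T(u_1,\bsy),\bsy)$ has law $h$. We must show that $T\in\cm_d$.

Let $n>N$, $I\in\ci_{n-1}$ and $Y\in\prod_{l\ge2}\ci_{k_l(n)}$. Because the grids are nested, $h_{n-1}$ is constant on $I\times Y$, and neither $F_{n-1}(\cdot,\bsy)$ nor $F_n(\cdot,\bsy)$ depends on $\bsy\in Y$. These two functions agree at the endpoints of $I$, so they map $I$ onto the same interval $J$. On $I$ the first is linear and the second has at most two linear pieces. On $J\times Y$, the difference $T_n-T_{n-1}$ is therefore a tent function of $u_1$ that vanishes at both ends of $J$. Its height is at most
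\[
2\sup_{I\times Y}|F_n-F_{n-1}|\le2|I|\max_{I\times Y}|g_n|
\]
in absolute value. This tent times the indicator of $Y$ has norm at most $2^d$ times that height. Summing over $I$ and $Y$, and using \eqref{eq:osc} and \eqref{eq:gn}, we get
\[
\|T_n-T_{n-1}\|\le C2^{-n}n^d2^{(1-\eta)n}=Cn^d2^{-\eta n}.
\]
These bounds are summable and $T_N=u_1$. Hence $T\in\cm_d$.
\end{proof}

The case $q=1$ covers every BVHK density that is bounded away from zero, whether or not it is continuous. By Theorem~\ref{thm:logconcave}, rescaled to the unit cube, the lower bound cannot be dropped even for $C^\infty$ densities.

\subsection{Smoothness for scrambled nets}

The map in Theorem~\ref{thm:pos} has jumps. With one more input we can pass smoothly from each piece of the density to the next.

\begin{theorem}\label{thm:rqmc}
Let $d\ge2$ and let $p\ge c>0$ be a probability density on $[0,1]^d$ with mixed H\"older exponent $\alpha>1-1/d$. Then $p$ is the density of the law of a map $\tau:[0,1]^{d+1}\to[0,1]^d$ such that $\partial^v(f\circ\tau)$ is continuous on the closed cube for all $v\subseteq1{:}(d+1)$ and all $f\in C^{d+1}(\real^d)$.
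\end{theorem}
\begin{proof}
We may suppose that $c<1$. Extend $p$ to be even and $2$-periodic in each variable, which preserves \eqref{eq:holder}. Let $\kappa$ be a smooth even probability density supported in $[-1,1]$. Put $\kappa_n(t)=2^n\kappa(2^nt)$, $D_0=\kappa_0$ and $D_n=\kappa_n-\kappa_{n-1}$. In this proof $p_{\bsj}$ is the convolution of $p$ with $D_{j_1}\otimes\dots\otimes D_{j_d}$, and $|\bsj|=\sum_lj_l$. The sum $\bar p_N$ of the $p_{\bsj}$ with $\max\bsj\le N$ is a smooth probability density on $[0,1]^d$. It is at least $c$, and it converges uniformly to $p$.

For $\bsj\ne\bszero$ choose $i$ with $j_i=n=\max\bsj$. Define $P_{\bsj}$ in the same way as $p_{\bsj}$, with the $i$'th kernel replaced by its compactly supported antiderivative, which is odd. Then $\partial P_{\bsj}/\partial x_i=p_{\bsj}$. Also $P_{\bsj}$ is odd and $2$-periodic in $x_i$, so it vanishes for $x_i\in\{0,1\}$. Each kernel with $j_l>0$ has integral zero and support of length $O(2^{-j_l})$, and so do its derivatives. In the convolution we can therefore replace $p$ by its alternating difference in those variables. For every multi-index $\boldsymbol\beta$, \eqref{eq:holder} then gives
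\begin{equation}\label{eq:Pj}
|\partial^{\boldsymbol\beta}P_{\bsj}|\le C_{\boldsymbol\beta}\,2^{-n-\alpha|\bsj|+\langle\boldsymbol\beta,\bsj\rangle}.
\end{equation}

Fix $\eta$ with $0<2\eta<\alpha-1+1/d$. Choose disjoint open intervals $W_{\bsj}\subset[1-c/2,1]$ of lengths $s_{\bsj}=c'2^{-\eta|\bsj|}$, for a small $c'>0$. Let $b_{\bsj}$ be a probability density supported in $W_{\bsj}$, obtained by shifting and scaling one fixed smooth function. By \eqref{eq:Pj}, $|b_{\bsj}p_{\bsj}|\le C2^{(\eta-\alpha)|\bsj|}$. Fix $N$ so that this is at most $1/2$ when $\max\bsj>N$. Finally let $b$ be a smooth probability density supported in $(0,1-c/2)$, with $\max b<1/(1-c)$.

Write the input as $(\bsu,w)\in[0,1]^d\times[0,1]$. For $w\le1-c/2$, let $\tau(\cdot,w)$ be sequential inversion for the positive smooth density $1+b(w)(\bar p_N-1)$. For $w\in W_{\bsj}$ with $\max\bsj>N$, let $\tau(\bsu,w)=\bsx$, where $x_l=u_l$ for $l\ne i$ and
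\begin{equation}\label{eq:implicit}
x_i+b_{\bsj}(w)P_{\bsj}(\bsx)=u_i.
\end{equation}
Given this $w$, the output has density $1+b_{\bsj}(w)p_{\bsj}$. For all other $w$, let $\tau(\bsu,w)=\bsu$. Integrating over $w$ shows that the law of $\tau$ has density $\bar p_N+\sum_{\max\bsj>N}p_{\bsj}=p$.

The displacement $\tau(\bsu,w)-\bsu$ is a sum of smooth functions on $[0,1]^{d+1}$, one for $b$ and one for each $\bsj$ with $\max\bsj>N$. To bound the term for $\bsj$, put $z_l=2^{j_l}u_l$, $z_0=w/s_{\bsj}$, $y=2^n(x_i-u_i)$ and $\theta=2^{-\alpha|\bsj|}/s_{\bsj}\le C$. Then \eqref{eq:implicit} becomes
\[
y+\theta\,\Psi(z_0,\bsz+y\boldsymbol e_i)=0,
\]
where $\boldsymbol e_i$ is the $i$'th unit vector. By \eqref{eq:Pj}, $\Psi$ and each of its derivatives are bounded uniformly in $\bsj$. The derivative of the left side with respect to $y$ is at least $1/2$. Repeated implicit differentiation shows that $y$ and its derivatives of order at most $d+1$ are $O(\theta)$. Undoing the scaling and using $n\ge|\bsj|/d$ gives
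\[
|\partial^v(x_i-u_i)|\le C2^{-n}\theta\,2^{|\bsj|}/s_{\bsj}\le C2^{(1-1/d-\alpha+2\eta)|\bsj|}
\]
for all $v\subseteq1{:}(d+1)$. This is summable over $\bsj$. So $\tau$ is a limit of smooth maps whose derivatives $\partial^v$ all converge uniformly. By the Faa di Bruno formula the same is true of $f\circ\tau$.
\end{proof}

For $\alpha<1$ the density in Theorem~\ref{thm:rqmc} can be nowhere differentiable. Then the importance sampling integrand $fp$ need not be in BVHK, while $f\circ\tau$ meets the scrambled net condition. The critical cases $q=d/(d-1)$ and $\alpha=1-1/d$ are not decided by our arguments. There the series above lose their geometric decay, and the logarithmic factors in Theorem~\ref{thm:count} prevent a counter-example of our kind.

\end{document}
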